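# When Does Exact Recovery Survive Basis Expansion? A Threshold at Condition Number $3+2\sqrt2$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variable selection in additive models, where each of several correlated Gaussian variables is replaced by a group of features, such as its powers or its bin indicators. We ask whether the exact recovery condition of the original variables passes to the groups, as Group-OMP and the Group Lasso require. For polynomial, spline and unrestricted expansions, we prove that the answer changes when the condition number of the correlation matrix reaches $3+2\sqrt2$. Below this value, the recovery constant of the groups is controlled by that of the variables, independently of the degree and of the number $k$ of relevant variables. At this value its worst case has exact order $\log k/\log\log k$, and above it the growth is polynomial. Effects with no linear component need no recovery assumption below a second sharp threshold, $2+\sqrt3$. In contrast, binning can raise the recovery constant to order $\sqrt k$ at every condition number above one.

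## 1 Introduction

Groups of features are often created by the analyst. To allow for nonlinear effects, one replaces each variable by several functions of it, and then selects variables by selecting groups. We examine what this step does to the conditions under which selection succeeds.

Lozano, Świrszcz and Abe [7] proved consistency of Group Orthogonal Matching Pursuit (Group-OMP) under two hypotheses on the design. One is an eigenvalue bound, $\rho_X>0$. The other is $\mu_X<1$, a group version of Tropp's exact recovery condition [11, 13]. By duality, $\mu_X$ is also the constant in Bach's loading-independent condition for the Group Lasso [1]. Three of the five experiments in [7] build their groups by expansion, two with cubic polynomials and one with three bins (the simulated models come from [12]). Whether expansion preserves the hypotheses is not discussed there.

For the first hypothesis the answer is known. Guo and Zhang [5] showed that transforming Gaussian variables one at a time never worsens their extreme eigenvalues. We know of no corresponding result for the second. Work on sparse additive models assumes such a condition directly on the expanded features [1, 8]. Coherence arguments [4] can verify it, but only when sums of absolute correlations are small. Those sums can be of order $\sqrt k$ at condition numbers arbitrarily close to one.

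This paper determines when the second hypothesis survives. Suppose the original variables have recovery constant at most $\mu$, for a fixed and arbitrarily small $\mu>0$, and condition number at most $\kappa$. With $k$ relevant variables, the largest possible constant after expansion is as follows.

| Expansion | $1<\kappa<3+2\sqrt2$ | $\kappa=3+2\sqrt2$ | $\kappa>3+2\sqrt2$ |
|---|---|---|---|
| Polynomials or splines of degree $\ge2$, or all functions | $O_\kappa(\mu)$ | $\Theta(\log k/\log\log k)$ | $k^{\Theta(1)}$ |
| Indicators of fixed intervals | $\Theta(\sqrt k)$ | $\Theta(\sqrt k)$ | $\Theta(\sqrt k)$ |

Several of our tools have earlier sources. We use Hermite expansions as in [1, 5, 6]. Diagonal dominance of entrywise squares appears in heteroskedasticity-robust inference [2] (see also [3]). A matrix with bounded absolute row sums can be invertible on $\ell_2$ and not on $\ell_1$ [9]. Our construction realizes this with the entrywise square of a correlation matrix, at the smallest possible condition number. The upper bound at the threshold uses signed level sets, in the spirit of [10].

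Section 2 defines the recovery constant of an expansion. Section 3 contains the main theorems, Section 4 gives two examples, and Section 5 lists open questions.

## 2 Group-OMP on Expanded Designs

Let $W\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is a positive definite $J\times J$ correlation matrix with condition number at most $\kappa$, for some $\kappa>1$. Its eigenvalues lie in $[1/\kappa,\kappa]$. A nonempty proper subset $S$ of the variables is called *good*, and the others are *bad*.

Let $\mathcal H$ be the space of real, centered, square integrable functions of a standard normal variable. The normalized Hermite polynomials $h_1(x)=x$, $h_2(x)=(x^2-1)/\sqrt2,\dots$ form an orthonormal basis. Define $T_rh_\ell=r^\ell h_\ell$. Mehler's formula (see [6]) states that
$$\mathbb E\, f(W_i)g(W_v)=\langle f,T_{\Sigma_{iv}}g\rangle .$$

An *expansion* is a closed subspace $V\subset\mathcal H$, with orthogonal projection $P$. For a bad $j$ and $f\in V$, let $\sum_{i\in S}f_i(W_i)$, with $f_i\in V$, be the least squares approximation of $f(W_j)$. The normal equations are
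$$f_i+\sum_{v\in S\setminus\{i\}}PT_{\Sigma_{iv}}f_v=PT_{\Sigma_{ij}}f,\qquad i\in S. \tag{1}$$
The *recovery constant* of the expansion is
$$\mu_V=\max_{j\notin S}\ \sup_{f\in V,\ \|f\|\le1}\ \sum_{i\in S}\|f_i\| .$$

Write $\Sigma^{\circ\ell}$ for the entrywise power. The Schur product theorem gives $(\Sigma-I/\kappa)\circ\Sigma^{\circ(\ell-1)}\succeq0$, that is, $\Sigma^{\circ\ell}\succeq I/\kappa$. Summing over degrees, as in [5],
$$\mathbb E\Big(\sum_i f_i(W_i)\Big)^2\ge\frac1\kappa\sum_i\|f_i\|^2 . \tag{2}$$
Thus (1) has a unique solution. Since projection does not increase variance, Cauchy–Schwarz gives
$$\mu_V\le\sqrt{\kappa|S|}. \tag{3}$$

To connect $\mu_V$ with the algorithm, let $V$ be finite dimensional. Take $n$ independent samples of $W$ and of $Y=\sum_{i\in S}g_i(W_i)+\nu$, where $g_i\in V\setminus\{0\}$ and $\nu\sim\mathcal N(0,\sigma^2)$ is independent noise. The group $X_{G_i}$ is obtained by evaluating an orthonormal basis of $V$ on the samples of $W_i$ and orthonormalizing the columns. At each step, Group-OMP adds the group with the largest score $\|X_{G_i}^*\,\mathrm{residual}\|_2$ and refits by least squares. It stops when no score exceeds $\epsilon$.

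The constant $\mu_X$ of [7] is the sample version of $\mu_V$, and $\rho_X$ is the least eigenvalue of the Gram matrix of the good features. Let $d=J\dim V$ and $\eta\in(0,1/2)$. Theorem 3 of [7] states that Group-OMP returns $S$ with probability at least $1-2\eta$ under the following conditions: $\mu_X<1$, $\rho_X>0$, $\epsilon>\sigma\sqrt{2d\ln(2d/\eta)}/(1-\mu_X)$, and every good coefficient block has norm at least $\sqrt8\epsilon/\rho_X$.

**Proposition 1.** *Fix $\Sigma$, $S$ and a finite dimensional $V$, and let $n\to\infty$. If $\mu_V<1$, then for every choice of the $g_i$, Group-OMP with $\epsilon=n^{1/4}$ returns $S$ with probability tending to one. If $\mu_V>1$, then for some choice of the $g_i$, its first selection is bad with probability tending to one.*

*Proof.* The choice of orthonormalization does not affect the algorithm, so use the symmetric one. By the law of large numbers, $X_{G_i}^*X_{G_v}$ converges to the matrix of $PT_{\Sigma_{iv}}|_V$. By (2), $\liminf\rho_X\ge1/\kappa$ and $\mu_X\to\mu_V$. The good coefficient blocks have norms $(1+o(1))\sqrt n\|g_i\|$, so the first claim follows from the quoted theorem.

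For the second we use the argument of [11]. Choose $j$ and a unit $f$ with $\sum_i\|f_i\|>1$. Put $u_i=f_i/\|f_i\|$, or $u_i=0$ if $f_i=0$. By (2) we can solve $\sum_{v\in S}PT_{\Sigma_{iv}}g_v=u_i$ for the $g_v$. After division by $\sqrt n$, the initial score of a good group tends to $\|u_i\|\le1$. The limiting score of $j$ is at least
$$\mathbb E f(W_j)Y=\sum_i\langle f_i,u_i\rangle>1 .$$
A small perturbation makes every $g_i$ nonzero and preserves the gap. $\square$

## 3 Preservation Results

### 3.1 Notation

Let $\Sigma_S$ be the principal submatrix on $S$, and let $b_j=(\Sigma_{ij})_{i\in S}$. The constants of $V=\mathbb Rh_1$ and $V=\mathbb Rh_2$ are
$$\mu_{\rm lin}=\max_{j\notin S}\|\Sigma_S^{-1}b_j\|_1,\qquad \mu_{\rm quad}=\max_{j\notin S}\|(\Sigma_S^{\circ2})^{-1}b_j^{\circ2}\|_1 .$$
The recovery condition of the original variables is $\mu_{\rm lin}<1$. For $\mu\in(0,1]$, define
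$$M_V(k,\kappa,\mu)=\sup\{\mu_V:\ |S|\le k,\ \operatorname{cond}(\Sigma)\le\kappa,\ \mu_{\rm lin}\le\mu\}.$$
Put
$$R=\frac{(\kappa-1)^2}{4\kappa},\qquad \kappa_*=3+2\sqrt2 .$$
The quantity $R$ increases with $\kappa$, and $R-1$ has a simple zero at $\kappa_*$.

We use two elementary facts. The first is
$$\sum_{v\ne i}\Sigma_{iv}^2\le R,\qquad |\Sigma_{iv}|\le\frac{\kappa-1}{\kappa+1}\quad(v\ne i). \tag{4}$$
The bound on the sum is a form of Kantorovich's inequality. If $\lambda$ is the least eigenvalue, then $(\kappa\lambda I-\Sigma)(\Sigma-\lambda I)\succeq0$, so $(\Sigma^2)_{ii}\le(\kappa+1)\lambda-\kappa\lambda^2\le1+R$. The bound on single entries follows by considering $2\times2$ principal submatrices.

Second, suppose $h_\ell\in V$ and let $V'=V\cap h_\ell^\perp$. Each $PT_r$ preserves both $\mathbb Rh_\ell$ and $V'$, so (1) splits into two systems. The triangle and Cauchy–Schwarz inequalities give
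$$\max\{\mu_{\mathbb Rh_\ell},\mu_{V'}\}\le\mu_V\le\big(\mu_{\mathbb Rh_\ell}^2+\mu_{V'}^2\big)^{1/2}. \tag{5}$$

### 3.2 The Subcritical Case

**Theorem 1.** *Let $\kappa<\kappa_*$. If $h_1\in V$, then*
$$\mu_{\rm lin}^2\ \le\ \mu_V^2\ \le\ \mu_{\rm lin}^2+\left(\frac{\min\{R,\ (1+R)\mu_{\rm lin}^2\}}{1-R}\right)^2 .$$
*If $V\perp h_1$, the upper bound holds without its first term.*

*Proof of Theorem 1.* The nonlinear part of (1) is diagonally dominant, even when the linear part is far from being so.

**Lemma 1.** *Suppose $V\perp h_1,\dots,h_{\ell-1}$, and $\sum_{v\ne i}|\Sigma_{iv}|^\ell\le a<1$ for all $i$. Then $\mu_V\le\max_{j\notin S}\|b_j\|_\ell^\ell/(1-a)$.*

*Proof of Lemma 1.* For $g\in V$ we have $\|PT_rg\|\le|r|^\ell\|g\|$. For $\|f\|\le1$, equation (1) therefore gives
$$\|f_i\|\le|\Sigma_{ij}|^\ell+\sum_{v\in S\setminus\{i\}}|\Sigma_{iv}|^\ell\|f_v\| .$$
Sum over $i\in S$ and rearrange. $\square$

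If $V\perp h_1$, apply the lemma with $\ell=2$ and $a=R$. By (4), $\|b_j\|_2^2\le R$. The columns of $\Sigma_S$ have length at most $\sqrt{1+R}$, so $b_j=\Sigma_S(\Sigma_S^{-1}b_j)$ also satisfies $\|b_j\|_2\le\sqrt{1+R}\,\mu_{\rm lin}$. The case $h_1\in V$ follows from (5). $\square$

For instance, if $\kappa\le2$ and $\mu_{\rm lin}\le0.98$, every expansion containing $h_1$ satisfies the recovery condition. If $\kappa\le3$, then $\mu_{\rm lin}\le0.86$ suffices. The case $V=\mathcal H$ also covers Gaussian copula designs, since increasing transformations of a variable do not change its space of functions.

### 3.3 The Critical and Supercritical Cases

The next theorem shows that the range of Theorem 1 is exact. It applies to polynomials and polynomial splines of degree at least two, and to $\mathcal H$.

**Theorem 2.** *Let $h_1,h_2\in V$ and fix $\mu\in(0,1]$. The following hold, with implied constants depending only on $\mu$.*

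*(a) For $5\le\kappa<\kappa_*$, $\ \sup_kM_V(k,\kappa,\mu)\asymp1/(\kappa_*-\kappa)$.*

*(b) As $k\to\infty$, $\ M_V(k,\kappa_*,\mu)\asymp\log k/\log\log k$.*

*(c) For $\kappa>\kappa_*$, let $\underline\theta$ and $\overline\theta$ be the lower and upper limits of $\log M_V(k,\kappa,\mu)/\log k$ as $k\to\infty$. Then $0<\underline\theta\le\overline\theta\le1/2$. Both tend to $1/2$ as $\kappa\to\infty$, and*
$$\underline\theta\asymp\overline\theta\asymp\frac{\kappa-\kappa_*}{\log(1/(\kappa-\kappa_*))}\qquad\text{as }\kappa\downarrow\kappa_* .$$

*Proof of Theorem 2.* We need one lemma for the lower bounds and one for the upper bounds.

The first places the variables on a tree whose root is the only bad variable. The linear regression of the root uses only its children. Its quadratic regression reaches every level, and the total weight of a level is roughly $R$ times that of the level before.

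**Lemma 2.** *Let $0<s\le\sqrt R$ and $N\ge1$. Let $D_1,D_2,\dots$ be positive integers with $\eta_t:=\kappa^2/D_t<R$. There is a design with condition number at most $\kappa$ for which*
$$|S|\le2D_1\cdots D_N,\qquad \mu_{\rm lin}\le s\sqrt{D_1},\qquad \mu_{\rm quad}\ge\frac{s^2}{R}\sum_{t=1}^N\prod_{a=1}^t\frac{R-\eta_a}{1+\eta_a}.$$

*Proof of Lemma 2.* Set
$$p=\frac1{\kappa+1},\qquad \rho=\frac{\kappa+1}{2\kappa},\qquad \Delta=(\kappa-1)\rho .$$
Then $\rho+\Delta p=1$, $\Delta^2p(1-p)=R$ and $\Delta\le\kappa/2$. Also $D_t>\kappa^2/R>4\kappa>2/p$.

**The matrix.** Consider the infinite tree with levels $L_0=\{0\},L_1,\dots$ in which each vertex of $L_{t-1}$ has $D_t$ children. Let $U$ be the isometry sending $e_v$ to the normalized indicator of the children of $v$, and put $u=Ue_0$. For $t\ge1$, let $Q_t$ project onto the vectors supported on $L_t$ that sum to zero over every family of siblings. Its diagonal on $L_t$ is $1-1/D_t$. The spaces $\operatorname{span}(e_0,u)$, $\operatorname{ran}Q_t$ and $U\operatorname{ran}Q_t$, for $t\ge1$, are mutually orthogonal.

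Starting from $\xi_0=1-p$, define
$$\alpha_t=p+\frac{p-\xi_{t-1}}{D_t-1},\qquad \xi_t=(1-\alpha_t)(1-1/D_t).$$
By induction, $|\alpha_t-p|\le2/D_t<p$ and $\alpha_t,\xi_t\in[0,1]$. Let $Y_t=(\sqrt{\alpha_t}\,I+\sqrt{1-\alpha_t}\,U)Q_t$, and put
$$\Pi=\Big[p\,e_0e_0^T+(1-p)\,uu^T+\frac s\Delta\,(e_0u^T+ue_0^T)\Big]+\sum_{t\ge1}Y_tY_t^T .$$
On $\operatorname{span}(e_0,u)$, the bracket has trace one and determinant $(R-s^2)/\Delta^2\ge0$. The $Y_tY_t^T$ are projections whose ranges are orthogonal to each other and to this plane. Hence $0\preceq\Pi\preceq I$.

The diagonal of $\Pi$ equals $p$ at the root. On $L_t$ it equals $\alpha_t(1-1/D_t)+\xi_{t-1}/D_t=p$. Thus $\Sigma=\rho I+\Delta\Pi$ has unit diagonal and spectrum in $[\rho,\kappa\rho]$, and so do its principal submatrices. Our design is the submatrix on $\{0\}\cup S$, where $S=L_1\cup\dots\cup L_N$.

**The linear regression.** We have $b_0=su$. The vector $u$ is an eigenvector of $\Sigma_S$ with eigenvalue $\rho+\Delta(1-p)\ge1$. Therefore $\mu_{\rm lin}\le s\|u\|_1=s\sqrt{D_1}$.

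**The quadratic regression.** The infinite matrix $\Sigma$ is invariant under automorphisms of the rooted tree, and it connects only equal or adjacent levels. For $v\in L_t$ with $t\ge1$, put
$$F_t=\sum_{w\in L_{t+1}}\Sigma_{vw}^2=\Delta^2\alpha_t(1-\alpha_t)(1-1/D_t),\qquad E_t=\sum_{w\in L_t}\Sigma_{vw}^2 .$$
The function $\alpha(1-\alpha)$ is 1-Lipschitz and at most $1/4$ on $[0,1]$. Together with (4), applied to levels $0,\dots,t+1$, this gives
$$F_t\ge R-\frac{9\Delta^2}{4D_t}\ge R-\eta_t,\qquad E_t\le1+R-F_t\le1+\eta_t. \tag{6}$$

Let $c$ solve $\Sigma_S^{\circ2}c=b_0^{\circ2}$, and let $C_t=\sum_{v\in L_t}c_v$. Summing the equations over $L_t$ gives
$$F_{t-1}C_{t-1}+E_tC_t+\frac{F_t}{D_{t+1}}C_{t+1}=s^2\,\mathbf 1_{\{t=1\}},\qquad 1\le t\le N,$$
with the terms in $C_0$ and $C_{N+1}$ omitted. The coefficient matrix has entries $\mathbf 1_{L_t}^T\Sigma_S^{\circ2}\mathbf 1_{L_a}/|L_a|$. It is a positive definite matrix times a positive diagonal matrix, so its principal minors are positive.

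Let $\pi_t$ be the minor on indices $t,\dots,N$, with $\pi_{N+1}=1$ and $\pi_{N+2}=0$. Then
$$\pi_t=E_t\pi_{t+1}-\frac{F_t^2}{D_{t+1}}\pi_{t+2}\le E_t\pi_{t+1}.$$
By Cramer's rule,
$$|C_t|=s^2F_1\cdots F_{t-1}\frac{\pi_{t+1}}{\pi_1}\ge s^2\,\frac{F_1\cdots F_{t-1}}{E_1\cdots E_t}.$$
Since $\mu_{\rm quad}=\|c\|_1\ge\sum_t|C_t|$, the lemma follows from (6). $\square$

At $R=1$, diagonal dominance gives no bound. The second lemma recovers one from the positive definiteness of $\Sigma$ itself.

**Lemma 3.** *There are absolute constants $c_0>0$ and $q_0\ge2$ such that, for $\kappa_*\le\kappa\le6$, $q\ge q_0$ and $x\in\mathbb R^S$,*
$$\|\Sigma_S^{\circ2}x\|_q\ge\Big(c_0\frac{\log q}{q}-(R-1)\Big)\|x\|_q .$$

*Proof of Lemma 3.* Let $B=\Sigma_S^{\circ2}-I$, with row sums $R_i\le R$. Write $B(K,L)=\sum_{i\in K,\,v\in L}B_{iv}$. We first show that disjoint sets $K,L\subset S$ satisfy
$$\frac{|K|}{12}\le R|K|-B(K,L)+3888\,B(L,L). \tag{7}$$
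Let $Z$ be the $L\times K$ submatrix of $\Sigma$. For $i\in K$, put $z_i=e_i-\sum_{v\in L}\Sigma_{vi}e_v$. Since $\|z_i\|_2\ge1$ and $\Sigma\succeq I/6$,
$$\frac{|K|}6\le\sum_{i\in K}z_i^T\Sigma z_i=|K|-B(K,L)+\operatorname{tr}\big((\Sigma_L-I)ZZ^T\big).$$
Now $\|\Sigma_L-I\|_F^2=B(L,L)$. Also $\|ZZ^T\|_F\le36\sqrt{|K|}$, because $Z$ has norm at most $6$ and rank at most $|K|$. So the trace is at most
$$36\sqrt{|K|B(L,L)}\le|K|/12+3888\,B(L,L).$$
As $R\ge1$, this proves (7).

Next let $\phi(z)=|z|^{q-1}\operatorname{sign}z$ and $e_{iv}=(x_i+x_v)(\phi(x_i)+\phi(x_v))\ge0$. Define
$$\mathcal E=\sum_i(R-R_i)|x_i|^q+\frac12\sum_{i,v}B_{iv}e_{iv}.$$
Expanding and applying Hölder's inequality,
$$\mathcal E=\langle\phi(x),\Sigma_S^{\circ2}x\rangle+(R-1)\|x\|_q^q\le\|x\|_q^{q-1}\|\Sigma_S^{\circ2}x\|_q+(R-1)\|x\|_q^q. \tag{8}$$

Put $\lambda=q^{-1/(2q)}$ and $\omega=(1-\lambda)(1-\lambda^{q-1})$. Apply (7) to $K=\{i:x_i>t\}$ and $L=\{v:x_v<-\lambda t\}$, and integrate over $t>0$ against $qt^{q-1}dt$. The left side becomes $\frac1{12}\sum_{x_i>0}x_i^q$.

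On the right side,
$$R|K|-B(K,L)=\sum_{i\in K}\Big(R-R_i+\sum_{v\notin L}B_{iv}\Big).$$
If $i\in K$ and $v\notin L$ for some $t$, then $x_v>-\lambda x_i$, and hence $e_{iv}\ge\omega x_i^q$. This expression therefore integrates to at most $2\mathcal E/\omega$.

If $x_i,x_v<0$, then $e_{iv}\ge4\min(|x_i|,|x_v|)^q$. So $B(L,L)$ integrates to at most $\lambda^{-q}\mathcal E/2=\sqrt q\,\mathcal E/2$.

The same argument applies to $-x$, which has the same $\mathcal E$. Adding the two bounds,
$$\|x\|_q^q\le24\,(2/\omega+1944\sqrt q)\,\mathcal E .$$
Since $\omega\sim\log q/(2q)$, the factor on the right is $O(q/\log q)$. Combining this with (8) proves the lemma. $\square$

**Lower bounds.** By (5), $\mu_V\ge\mu_{\rm quad}$.

For $5\le\kappa\le\kappa_*$, take $D_t=100t^2$ and $s=\mu/10$ in Lemma 2. Here $R\ge0.8$ and $\eta_t\le0.34/t^2$, so $\prod_t(1-\eta_t/R)/(1+\eta_t)$ is bounded below by a positive absolute constant. Thus
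$$\mu_{\rm lin}\le\mu,\qquad \mu_{\rm quad}\gtrsim\mu^2\sum_{t=1}^NR^{t-1},\qquad |S|\le2\cdot100^N(N!)^2 .$$
Letting $N\to\infty$ gives the lower bound in (a). At $R=1$, the constraint $|S|\le k$ allows $N\asymp\log k/\log\log k$, which gives the lower bound in (b).

For $\kappa>\kappa_*$, put $\delta=R-1$. Take every $D_t$ equal to $D=\lceil4\kappa^2/\min(\delta,1)\rceil$, and take $s=\mu/\sqrt D$. Each factor in Lemma 2 is then at least
$$g=\frac{1+3\delta/4}{1+\min(\delta,1)/4}>1 .$$
Choosing $N=\lfloor\log(k/2)/\log D\rfloor$ gives $\underline\theta\ge\log g/\log D>0$. This ratio has order $\delta/\log(1/\delta)$ as $\delta\to0$, and it tends to $1/2$ as $\kappa\to\infty$.

**Upper bounds.** Theorem 1 gives (a), and (3) gives $\overline\theta\le1/2$. It remains to consider $\kappa_*\le\kappa\le6$.

By (4), $\sum_{v\ne i}|\Sigma_{iv}|^3\le\frac{25}{24}\cdot\frac57<\frac34$. Lemma 1 therefore bounds the constant of $V\cap\{h_1,h_2\}^\perp$ by $3$. By (5), $\mu_V\le\mu+\mu_{\rm quad}+3$.

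Write $A=\Sigma_S^{\circ2}$. Since $A$ is symmetric,
$$\mu_{\rm quad}\le R\,\|A^{-1}\|_{1\to1}=R\,\|A^{-1}\|_{\infty\to\infty}\le R\,k^{1/q}\|A^{-1}\|_{q\to q}.$$
If $q\ge q_0$ and $R-1\le c_0\log q/(2q)$, Lemma 3 yields
$$\mu_{\rm quad}\le\frac{2R}{c_0}\cdot\frac{q\,k^{1/q}}{\log q}.$$
At $R=1$, the choice $q=\log k$ proves (b). For small $\delta=R-1>0$, the choice $q=c_0\log(1/\delta)/(2\delta)$ is admissible, because $q\ge1/\delta$. It gives $\overline\theta\le1/q$, which completes (c). $\square$

Theorems 1 and 2 answer the question in the title.

**Corollary 1.** *Let $h_1,h_2\in V$. There is a $\mu>0$ such that $\mu_{\rm lin}\le\mu$ implies $\mu_V<1$ for all designs of condition number at most $\kappa$ if and only if $\kappa<3+2\sqrt2$.*

In the counterexample, $f$ and all the $f_i$ are multiples of $h_2$. It therefore persists if the norm on $V$ is replaced by any other norm common to all variables, such as a kernel norm.

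For effects with no linear component, such as even functions, we obtain the exact worst case.

**Corollary 2.** *Let $h_2\in V$, $V\perp h_1$ and $\kappa<\kappa_*$. Over all designs of condition number at most $\kappa$ and all sets $S$,*
$$\sup\mu_V=\frac{R}{1-R}=\frac{(\kappa-1)^2}{6\kappa-\kappa^2-1}.$$
*In particular, the recovery condition holds for every $S$ when $\kappa<2+\sqrt3$, and it can fail when $\kappa>2+\sqrt3$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, use (5) and Lemma 2 with $s=\sqrt R$. Let all $D_t\to\infty$, and then let $N\to\infty$. Finally, $R=1/2$ exactly when $\kappa=2+\sqrt3$. $\square$

### 3.4 The Discretized Case

So far, $V$ has either contained $h_1$ or been orthogonal to it. For every other expansion, the trivial bound (3) has the right order.

**Theorem 3.** *Suppose $\tau=\|Ph_1\|^2$ lies in $(0,1)$. Let $\kappa>1$, $\mu\in(0,1]$ and $\gamma=\min\{\mu,\frac{\kappa-1}{3(\kappa+1)}\}$. For all $k\ge4$,*
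$$\tfrac14\gamma^2\tau(1-\tau)\sqrt k-\frac1{\sqrt k}\ \le\ M_V(k,\kappa,\mu)\ \le\ \sqrt{\kappa k}.$$

*Proof of Theorem 3.* Choose a power of two $m\in(k/4,k/2]$. Let $H$ be a Sylvester Hadamard matrix of order $m$, with its rows permuted so that the first sums to zero. Put $r=\gamma/\sqrt m$ and
$$\Sigma_S=\begin{pmatrix}I&rH\\ rH^T&I\end{pmatrix}.$$
The bad variable is $W_0=\gamma W_1+\sqrt{1-\gamma^2}\,Z$, where $Z$ is an independent standard normal. Then $\mu_{\rm lin}=\gamma$. Also $\|\Sigma-I\|\le\gamma+\gamma\sqrt{1+\gamma^2}\le3\gamma$, so the condition number is at most $\kappa$.

Take $f=Ph_1/\sqrt\tau$. Denote the solution of (1) by $f_i$ on the first block and by $g_v$ on the second, and let $\Gamma=\sum_v\|g_v\|\le\mu_V$. The equation of variable $1$ gives
$$\|f_1-PT_\gamma f\|\le r\Gamma. \tag{9}$$
The equations of the second block are
$$g_v+\sum_iPT_{rH_{iv}}f_i=PT_{\gamma rH_{1v}}f .$$
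Multiply by $H_{1v}$ and sum over $v$. The even degrees cancel because the first row sums to zero. The odd degrees with $i\ne1$ cancel because the rows are orthogonal. Writing $O_r=(T_r-T_{-r})/2$, we obtain
$$\sum_vH_{1v}g_v=mPO_{\gamma r}f-mPO_rf_1 .$$
Take the inner product with $f$, and use (9), $\|O_r\|\le r$ and $mr^2=\gamma^2$:
$$(1+\gamma^2)\Gamma\ge m\langle f,O_{\gamma r}f\rangle-m\langle f,O_rPT_\gamma f\rangle .$$

The first inner product is at least $\gamma r\tau$. For the second, $O_r$ is within $r^3$ in norm of $r$ times the projection onto $h_1$. Since $\langle f,h_1\rangle=\sqrt\tau$ and $Ph_1=\sqrt\tau f$,
$$\langle f,O_rPT_\gamma f\rangle\le r\tau\langle f,T_\gamma f\rangle+r^3\gamma\le r\tau\big(\gamma\tau+\gamma^2(1-\tau)\big)+r^3\gamma .$$
Consequently,
$$(1+\gamma^2)\Gamma\ge\gamma^2(1-\gamma)\tau(1-\tau)\sqrt m-\gamma^4/\sqrt m .$$
The lower bound follows from $\gamma\le1/3$ and $m>k/4$. The upper bound is (3). $\square$

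The theorem applies to the centered indicators of any finite partition into two or more intervals. The three equiprobable bins used in [7] have $\tau\approx0.79$. In the design above, the bad variable is just a noisy copy of one good variable. Every polynomial expansion has $\mu_V=\gamma$ on this design, since (1) is solved by $f_1=T_\gamma f$ with all other components zero.

## 4 Examples

**Example 1: equal correlations.** Particular designs can do better than the worst case. Suppose all correlations equal $r\in[0,1)$ and $|S|=k$. In degree $\ell$, every regression coefficient equals $r^\ell/(1+(k-1)r^\ell)$, which is largest at $\ell=1$. Every polynomial expansion therefore has
$$\mu_V=\mu_{\rm lin}=\frac{kr}{1+(k-1)r}<1 .$$
Experiment 2 of [7] has $r=1/2$ and $k=2$. With centered features its recovery constant is $2/3$.

**Example 2: three good variables.** Without a bound on the condition number, three good variables are enough for failure. For $0<s<1/2$, let $\Sigma_{12}=r=1-4s^2$ and $\Sigma_{13}=-\Sigma_{23}=s$. Let the bad variable be $(W_1+W_2+W_3)/4$ plus independent Gaussian noise that brings its variance to one. Then $\mu_{\rm lin}=3/4$.

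The correlations of the bad variable with $W_1$ and $W_2$ are $(1+r\pm s)/4$. Subtracting the first two equations of the quadratic regression gives $(1-r^2)(c_1-c_2)=s(1+r)/4$. Hence $\mu_{\rm quad}\ge1/(16s)$, which is unbounded as $s\to0$.

## 5 Concluding Remarks

The two hypotheses of [7] respond differently to expansion. The eigenvalue bound always survives. The recovery condition, given enough margin, survives polynomial expansion exactly below condition number $3+2\sqrt2$, and no fixed margin protects it from binning. These results concern Gaussian designs and the worst signal on a given support, and they do not address optimal sample sizes.

The proofs also establish a statement about matrices. Over $k\times k$ correlation matrices of condition number at most $\kappa$, the largest value of $\|(\Sigma^{\circ2})^{-1}\|_{\infty\to\infty}$ is bounded for $\kappa<\kappa_*$, has order $\log k/\log\log k$ at $\kappa_*$, and grows polynomially beyond it.

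Three questions remain open: the exact exponent in Theorem 2(c), the threshold for expansions that contain $h_1$ but not $h_2$, and the threshold among stationary designs.
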